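# Spectral Flow of Zeros and Unknown Input Observers for Square Linear Time Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work develops a theory of zeros for smooth linear time varying systems with as many outputs as unknown inputs, whose high frequency gain becomes singular at nondegenerate isolated times. At each such time one frozen zero passes through infinity, and the directions of these passages define a walk on the integers. On a finite time window, the walk generically determines how many state directions can be estimated from noisy outputs. For periodic systems, the index of the Rosenbrock operator is shown to be minus the net number of frozen zeros that cross the imaginary axis from left to right per period. The generic number of zeros of such systems is computed, and Hautus' detectability theorem is proven for the state modulo the input directions and for observers with delay. A net flow to the left always produces states that no estimator can recover. A nonzero flow directed only to the right generically removes all zeros, even if every frozen system is nonminimum phase. An example solved in closed form shows both effects.

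## 1. Introduction

Unknown input observers estimate the state of a plant without a model of, or a bound on, the disturbances acting on it. They are a standard tool in fault diagnosis and attack detection. For time invariant systems, Hautus [1] showed that such an observer exists exactly when a vanishing output forces a vanishing state. This in turn holds exactly when all zeros lie in the open left half plane and the product $CD$ of the output and input matrices has the rank of $D$.

Tranninger, Seeber, Rueda-Escobedo and Horn [2] characterized observer existence for time varying systems in which $C(t)D(t)$ has uniformly full column rank. They asked how their notion relates to time varying zero dynamics and zeros. The question matters most for square systems, because only these generically have zeros in the time invariant case. For square systems, however, the rank assumption is not generic: a sign change of $\det C(t)D(t)$ survives every small perturbation.

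For a constant relative degree, zero dynamics are described in [3] and zeros of periodic systems in [4]. A recent discrete time counterpart is [5]. Algebraic and behavioral treatments admit singular coefficients [6, 7, 8], and the loss of existence or uniqueness at a singular point is known from output tracking [9, 10]. To the author's knowledge, it has not been determined how many zeros remain when such points recur, or what they imply for estimation from noisy data.

The present work answers these questions for smooth square systems with $n$ states, $q<n$ unknown inputs and nondegenerate singular times. Each singular time carries a sign, which is computed from the coefficients at that instant. Let $\rho$ and $\sigma$ be the largest rise and the largest fall of the walk with these signs as steps. The central result concerns periodic systems. If $\rho>n-q$, every complex number is a zero. If $\rho\le n-q$, then generically

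$$\text{number of zeros}=\max\{n-q-\sigma,\,0\}.$$

The drift of the walk per period equals the index of the Rosenbrock operator, and it is the negative of the flow of frozen zeros through the imaginary axis. A square system thus behaves like a tall or a wide one, depending on the direction in which its frozen zeros circulate. The resulting zeros decide the existence of an observer with delay, just as in [1].

Several ingredients are classical. The local analysis is that of a singularity of the first kind [11, Ch. 4]. The identity between index and spectral flow is known for nonsingular equations on the line [12]. The dimension counts resemble the Schoenberg–Whitney conditions for splines [13] and are instances of generic representations of quivers [14]. Everything needed from these subjects is proven below.

Section 2 states the problem, and Section 3 reduces the zero dynamics to linear matching equations. Section 4 contains the main results and the observer design. An example is solved in Section 5, and Section 6 concludes.

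*Notation:* $M^\dagger$ is the Moore–Penrose inverse, $\|\cdot\|$ is the Euclidean or induced norm, and $e_i$ is the $i$-th unit vector. A *kernel operator* is a map $y\mapsto\int K(\cdot,s)y(s)\,ds$ with $\sup_t\int\|K(t,s)\|\,ds<\infty$. Such operators are closed under composition and under series that converge absolutely in this norm. Time arguments are often omitted.

## 2. Problem Statement

The system under study is

$$\dot x=A(t)x+D(t)w,\qquad y=C(t)x, \tag{1}$$

with $x(t)\in\mathbb R^n$, $w(t),y(t)\in\mathbb R^q$ and $N:=n-q\ge1$. The unknown input is an arbitrary locally integrable function. The state is to be estimated from $y_m=y+\nu$, where the noise $\nu$ is measurable and bounded.

Put $\Gamma=CD$. Three assumptions are in force throughout.

- **(A1)** $A$, $C$, $D$ are of class $C^\infty$, and $\operatorname{rank}D(t)=q$ for all $t$.
- **(A2)** All roots of $\det\Gamma$ are simple. They are called *singular times* and are denoted by $t_j$, in increasing order. All other times are *regular*.
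- **(A3)** At every $t_j$, with nonzero vectors $u,v$ satisfying $u^{\mathsf T}\Gamma(t_j)=0$ and $\Gamma(t_j)v=0$,

$$\beta_j:=-\frac{u^{\mathsf T}C(AD-\dot D)v}{u^{\mathsf T}\dot\Gamma v}\bigg|_{t=t_j}\neq0 . \tag{2}$$

By (A2), $\Gamma(t_j)$ has rank $q-1$ and $\kappa:=u^{\mathsf T}\dot\Gamma(t_j)v\ne0$. Hence $\beta_j$ is well defined. Moreover,

$$\Gamma^{-1}(t)=\frac{vu^{\mathsf T}}{\kappa\,(t-t_j)}+\text{a smooth matrix}. \tag{3}$$

**Remark 1.** Each assumption fails only on a set of jets of codimension at least two. By Thom's transversality theorem, (A1)–(A3) therefore hold for an open dense set of square systems on a compact interval, and likewise for periodic systems. An observer in the sense of [2] requires $D=S\Gamma$ for some $S$, so it cannot exist when there is a singular time.

Let $\varepsilon_j=\operatorname{sign}\beta_j$. The time $t_j$ is called a *source* if $\varepsilon_j=1$ and a *sink* if $\varepsilon_j=-1$. The *walk* of the system is given by $h_0=0$ and $h_j=h_{j-1}+\varepsilon_j$.

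Write $I_j=(t_j,t_{j+1})$. A *window* is a compact interval $[a,b]$ with regular end points. Its singular times are numbered $t_1,\dots,t_m$, with $I_0=[a,t_1)$ and $I_m=(t_m,b]$. In what follows, either a window is fixed or the coefficients are $T$-periodic.

## 3. Preliminaries – Zero Dynamics and Singular Times

Let $E(t)$ be a smooth $N\times n$ matrix with orthonormal rows and $ED=0$. In the periodic case $E$ can be chosen periodic, since the orthogonal complement of $\operatorname{im}D$ is an orientable, hence trivial, bundle over the circle. With $\eta=Ex$ and $\xi=D^\dagger x$, one has $x=E^{\mathsf T}\eta+D\xi$. Thus $\eta$ is the state modulo the input directions. It satisfies

$$\dot\eta=F\eta+G\xi+f,\qquad y=H\eta+\Gamma\xi, \tag{4}$$

with $f=0$ and

$$F=(EA+\dot E)E^{\mathsf T},\qquad G=E(AD-\dot D),\qquad H=CE^{\mathsf T}.$$

Conversely, every absolutely continuous solution $(\eta,\xi)$ of (4) with $f=0$ gives a trajectory of (1), because $E(\dot x-Ax)=0$. The forcing $f$ is needed only for the index theorem.

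At regular times, $\xi$ can be eliminated:

$$\dot\eta=Z\eta+G\Gamma^{-1}y+f,\qquad Z=F-G\Gamma^{-1}H, \tag{5}$$

$$x=E^{\mathsf T}\eta+D\Gamma^{-1}(y-H\eta). \tag{6}$$

At $t_j$, the identity $u^{\mathsf T}CD=0$ gives $u^{\mathsf T}HGv=-\kappa\beta_j$. By (3), the matrix $Z$ thus has a simple pole with residue $\beta_j\Pi_j$, where

$$\Pi_j=\frac{Gv\,u^{\mathsf T}H}{u^{\mathsf T}HGv}\bigg|_{t=t_j}$$

is a projection of rank one.

**Definition 1 (zero dynamics).** For locally bounded measurable $f$ and $y$, a function $\eta$ is an *admissible solution* if it solves (5) between the singular times, is locally bounded, and $(I-\Pi_j)\eta$ is continuous at each $t_j$. The admissible solutions with $f=0$ and $y=0$ form the *zero dynamics*. This space is denoted by $\mathcal Z[a,b]$ on a window and by $\mathcal Z$ on $\mathbb R$.

For every trajectory of (1), $Ex$ is admissible. The passage through a singular time is described by one of the relations

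$$\begin{aligned}\mathcal R_{+1}&=\{(p,p')\in\mathbb R^N\times\mathbb R^N:\ p_i=p_i'\text{ for }i<N\},\\ \mathcal R_{-1}&=\{(p,p')\in\mathcal R_{+1}:\ p_N=p'_N=0\}.\end{aligned}$$

Write $\mathcal R_\varepsilon=\ker B_\varepsilon$, where $B_\varepsilon$ has $N-\varepsilon$ independent rows.

**Lemma 1 (local solutions).** For small $\delta>0$, the following statements hold on $[t_j-\delta,t_j+\delta]$.

(a) A kernel operator maps each bounded pair $(f,y)$ to an admissible solution.

(b) Every element of the zero dynamics is continuous and satisfies $\Pi_j\eta(t)=O(|t-t_j|^\gamma)$ for some $\gamma>0$.

(c) There are invertible matrices $L_j,R_j$ such that $\eta^-$ and $\eta^+$ are the values of such an element at $t_j-\delta$ and $t_j+\delta$ if and only if $(L_j\eta^-,R_j\eta^+)\in\mathcal R_{\varepsilon_j}$. Near a given system, $L_j$ and $R_j$ can be chosen to depend continuously on the coefficients in the $C^\infty$ topology.

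*Proof.* Let $t_j=0$ and drop the index. Equation (5) reads

$$\dot\eta=\frac{\beta\Pi\eta+Jy}{t}+g,\qquad g=Z_0\eta+J_0y+f,$$

with a constant matrix $J=\Pi J$ and smooth matrices $Z_0,J_0$. Put $\eta_1=\Pi\eta$ and $\eta_2=(I-\Pi)\eta$. A bounded $\eta$ is admissible if and only if

$$\eta_2(t)=\eta_2(0)+\int_0^t(I-\Pi)g\,ds$$

and, with $\pm$ denoting the sign of $t$,

$$\eta_1(t)=\begin{cases}\displaystyle \Big|\frac t\delta\Big|^\beta\eta_1(\pm\delta)+\int_{\pm\delta}^t\Big|\frac ts\Big|^\beta\Big(\frac{Jy}{s}+\Pi g\Big)ds,&\beta>0,\\[3mm] \displaystyle\int_0^t\Big|\frac ts\Big|^\beta\Big(\frac{Jy}{s}+\Pi g\Big)ds,&\beta<0.\end{cases} \tag{7}$$

For $\beta<0$, boundedness excludes the homogeneous term $|t|^\beta$.

On both ranges of integration, $|t/s|^\beta\le1$ and the integral of $|t/s|^\beta/|s|$ is at most $1/|\beta|$. The terms containing $\eta$ therefore define a kernel operator of norm $O(\delta)$. For small $\delta$, the Neumann series gives exactly one bounded solution for each choice of the free data. These are $\eta_2(0)$ and, if $\beta>0$, also $\eta_1(\pm\delta)$. Zero data yield (a).

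For $f=0$ and $y=0$, formula (7) gives (b) with $\gamma=\min\{|\beta|,1/2\}$.

The equations on the two sides of $0$ are coupled only through $\eta_2(0)$. If $\beta>0$, the bounded homogeneous solutions on either side are parametrized by $(\eta_2(0),\eta_1(\pm\delta))\in\mathbb R^{N-1}\times\mathbb R$. By dimension, they are all the solutions on that side. Let $L$ and $R$ map $\eta(-\delta)$ and $\eta(\delta)$ to these parameters. If $\beta<0$, the bounded solutions on either side are parametrized by $\eta_2(0)$, and their end values fill a hyperplane. Choose invertible $L$ and $R$ that map these values to $(\eta_2(0),0)$. This gives the relation in (c).

Finally, $t_j$, $\beta$, $\Pi$ and $Z_0$ depend continuously on the coefficients. The function $r\mapsto r^{|\beta|}$ on $[0,1]$ depends continuously on $\beta\neq0$ in the supremum norm. Hence the homogeneous integral equations and their solutions vary continuously. ∎

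An element of the zero dynamics may require an unbounded $\xi$. The next lemma shows that it nevertheless obstructs estimation at every positive noise level.

**Lemma 2 (hidden trajectories).** Let $\eta$ belong to the zero dynamics, and let numbers $\alpha_j>0$ be given. There is a trajectory of (1) with smooth input such that $\|Ex-\eta\|+\|y\|\le\alpha_j$ on $[t_j-\delta,t_j+\delta]$ for each $j$, while $Ex=\eta$ and $y=0$ outside these intervals.

*Proof.* It suffices to treat one singular time $t_j=0$. Put $\xi=-\Gamma^{-1}H\eta$. By (3) and Lemma 1(b), $\xi=v\theta+\xi_c$, where $\xi_c$ is continuous and $\theta(t)=O(|t|^{\gamma-1})$. Thus $\xi$ is integrable, and (4) holds across $0$ with $f=0$ and $y=0$.

Cut $\theta$ off in a neighborhood of $0$ of length $r$. Then approximate the resulting continuous function $\xi$ uniformly, within $r$, by a smooth one. The total change $\Delta\xi$ can be kept supported in $(-\delta,\delta)$. Since $\Gamma(t)v=O(t)$, both $\|\Delta\xi\|_{L^1}$ and $\sup\|\Gamma\Delta\xi\|$ tend to zero with $r$.

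Let $\Delta\eta$ solve $\Delta\dot\eta=F\Delta\eta+G\Delta\xi$ with $\Delta\eta(-\delta)=0$. The map $\Delta\xi\mapsto\Delta\eta(\delta)$ is bounded on $L^1$ and has finite dimensional range. The dense subspace $C_c^\infty(-\delta,\delta)$ therefore has the same range. Fix a linear right inverse with values in this subspace, and use it to correct $\Delta\xi$ so that $\Delta\eta(\delta)=0$. The correction tends to zero uniformly. Hence $\Delta\eta$ and $y=H\Delta\eta+\Gamma\Delta\xi$ are supported in $[-\delta,\delta]$ and are as small as desired. ∎

Sample an admissible solution once in each $I_j$ by setting $c_j=L_{j+1}\eta(t_{j+1}-\delta)$. In the last interval of a window, take $c_m=\eta(b)$. The interval between the sampling times of $c_{j-1}$ and $c_j$ is called *cell* $j$. Define the invertible matrix $M_j$ by requiring $M_jc_j=R_j\eta(t_j+\delta)$ for all solutions of $\dot\eta=Z\eta$ on $I_j$.

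Continue the solution from Lemma 1(a) through cell $j$ and subtract it. Lemma 1(c) then shows that $c_{j-1},c_j$ are the samples of an admissible solution on this cell if and only if

$$B_{\varepsilon_j}\begin{bmatrix}c_{j-1}\\ M_jc_j\end{bmatrix}=b_j(f,y). \tag{8}$$

Here $b_j$ integrates $(f,y)$ over the cell against an integrable kernel. The solution with these samples is unique, and on the cell it has the form

$$\eta(t)=\Lambda_j(t)\begin{bmatrix}c_{j-1}\\ c_j\end{bmatrix}+\mathcal K_j(f,y)(t), \tag{9}$$

with a bounded matrix $\Lambda_j$ and a kernel operator $\mathcal K_j$. In (8), a source contributes $N-1$ equations and a sink contributes $N+1$.

A property is called *generic* if it holds on an open dense set of the systems under consideration, in the $C^\infty$ topology. The sequence of signs is locally constant in this topology.

**Lemma 3 (perturbations).** A property that holds, for given signs, on an open dense set of tuples $(M_j)$ is generic. It can be enforced by an arbitrarily small change of $A$ alone. If $(A,D)$ is controllable on every interval, a change of $C$ alone also suffices.

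*Proof.* By Lemma 1(c), the $M_j$ locally depend continuously on the system. It remains to show that all nearby tuples are attained by nearby systems.

Let $\Phi$ be a fundamental matrix of $Z$ on $I_j$. Let $\chi\ge0$ be a nonzero bump function supported in $I_j$, away from the intervals of Lemma 1. For a constant $N\times N$ matrix $X$, consider the change

$$\Delta Z=\chi\,YY^{\mathsf T}\Phi^{-\mathsf T}X\Phi^{-1}.$$

For $Y=I$, it is produced by $\Delta A=E^{\mathsf T}\Delta Z\,E$. For $Y=G$, it is produced by $\Delta C=-\chi\Gamma G^{\mathsf T}\Phi^{-\mathsf T}X\Phi^{-1}E$. Neither change affects $G$ or $\Gamma$.

In the coordinates $\Phi^{-1}\eta$, the transition matrix across the support of $\chi$ has derivative $X\mapsto WX$ at $X=0$, where

$$W=\int\chi\,\Phi^{-1}YY^{\mathsf T}\Phi^{-\mathsf T}dt .$$

For $Y=I$, this matrix is positive definite. The same holds for $Y=G$ under the stated assumption, because controllability passes from $(A,D)$ to $(F,G)$ and, by state feedback, to $(Z,G)$. By the inverse function theorem, $M_j$ ranges over a full neighborhood. Different $j$ are treated independently, and in the periodic case the changes are repeated periodically. ∎

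The signs have a geometric meaning. The *frozen zeros* at time $t$ are the roots $s$ of

$$\pi_t(s)=\det\begin{bmatrix}sI-A+\dot DD^\dagger&-D\\ C&0\end{bmatrix}.$$

For constant $D$, they are the usual zeros of the time invariant triple $(A(t),D,C(t))$. At regular times, passing to the coordinates $(\eta,\xi)$ gives

$$\pi_t(s)=\pm\det\Gamma\,\det(sI-Z+\dot EE^{\mathsf T}).$$

The coefficients of $\pi_t$ are smooth, and $\operatorname{tr}Z=\beta_j/(t-t_j)+O(1)$. Hence $\pi_{t_j}$ has degree exactly $N-1$. Near $t_j$, therefore, $N-1$ frozen zeros stay bounded and one equals $\beta_j/(t-t_j)+O(1)$. At a source, this zero passes through infinity from the left half plane to the right one. At a sink, it passes in the opposite direction.

**Definition 2 (flow).** The *flow* $\varphi[a,b]$ is the net number of frozen zeros that enter $\operatorname{Re}s\ge0$ through the imaginary axis during the window $[a,b]$. Precisely, cut the window at regular times into sufficiently short pieces. Add up the increments of the number of frozen zeros with $\operatorname{Re}s\ge0$, omitting the unbounded zero on pieces that contain a singular time.

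If $n_+(t)$ counts all frozen zeros with $\operatorname{Re}s\ge0$, it follows that

$$n_+(b)-n_+(a)=\varphi[a,b]+\sum_{a<t_j<b}\varepsilon_j . \tag{10}$$

## 4. Main Results – Zeros and Observers

The first two results do not require periodicity.

**Theorem 1.** Let $\tau$ be a regular time in a window $[a,b]$. The following statements are equivalent.

(i) Every $\eta\in\mathcal Z[a,b]$ vanishes at $\tau$.

(ii) There are a matrix $S$ and an integrable kernel $K$ such that every trajectory satisfies $x(\tau)=Sy(\tau)+\int_a^bK(s)y(s)\,ds$.

(iii) For some $\bar\nu>0$, some possibly nonlinear function of $y_m|_{[a,b]}$ estimates $x(\tau)$ with an error that is bounded over all trajectories and all noises with $\sup\|\nu\|\le\bar\nu$.

The obstruction in item (i) is governed by the walk. Let $\operatorname{sat}$ denote saturation to $[0,N]$, and define

$$\begin{aligned}d_0^-&=N,& d_j^-&=\operatorname{sat}(d_{j-1}^-+\varepsilon_j),\\ d_m^+&=N,& d_{j-1}^+&=\operatorname{sat}(d_j^++\varepsilon_j).\end{aligned}$$

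**Theorem 2.** On a window $[a,b]$, the following holds.

(i) If $h_j-h_i>N$ for some $i<j$, then $\mathcal Z[a,b]$ contains a nonzero element supported in $[t_{i+1},t_j]$.

(ii) Generically, for all $k$ and all $\tau\in I_k$,

$$\dim\{\eta(\tau):\eta\in\mathcal Z[a,b]\}=\max\{d_k^-+d_k^+-N,\,0\}.$$

Now let the system be $T$-periodic, with $m\ge1$ singular times per period. Let $\varphi$ be the flow over one period. The *rise* and the *fall* of the walk are

$$\rho=\sup_{i\le j}(h_j-h_i),\qquad\sigma=\sup_{i\le j}(h_i-h_j).$$

By (10), $h_{j+m}-h_j=-\varphi$. Thus $\rho=\infty$ if $\varphi<0$, $\sigma=\infty$ if $\varphi>0$, and $\rho=\sigma<\infty$ if $\varphi=0$.

**Definition 3 (zeros).** A number $s\in\mathbb C$ is a *zero* of (1) if some nonzero element of the complexification of $\mathcal Z$ satisfies $\eta(t+T)=e^{sT}\eta(t)$. The *number of zeros* is $\dim\mathcal Z$.

When it is finite, $\dim\mathcal Z$ counts the zeros modulo $2\pi\mathrm i/T$, with the multiplicities of the eigenvalues $e^{sT}$ of the shift by $T$ on $\mathcal Z$. Without singular times, this number would be $N$ by Floquet theory.

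The *Rosenbrock operator* is the map $(\eta,\xi)\mapsto(f,y)$ given by (4), with values in the bounded $T$-periodic functions. Its domain consists of the $T$-periodic pairs for which $(f,y)$ is bounded and $\eta$ is admissible.

**Theorem 3.** For a periodic system as above, the following holds.

(i) The Rosenbrock operator has a finite dimensional kernel and a closed range of finite codimension. Its index is $-\varphi$.

(ii) If $\rho>N$, and in particular if $\varphi<0$, then every $s\in\mathbb C$ is a zero.

(iii) If the number of zeros is finite, it is at most $N-\rho$.

(iv) Among the systems with $\rho\le N$, the number of zeros is generically $\max\{N-\sigma,0\}$.

These zeros play the same role as in Hautus' theorem. No genericity beyond (A1)–(A3) is needed for that.

**Theorem 4.** For a periodic system as above, the following statements are equivalent.

(i) For every trajectory on $[0,\infty)$, $y(t)\to0$ implies $E(t)x(t)\to0$.

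(ii) There is no zero with $\operatorname{Re}s\ge0$.

(iii) There are constants $d,\mu,c>0$ and a linear observer $\hat\eta(t)=\int_0^{t+d}K(t,s)y_m(s)\,ds$ such that, for all trajectories, all noises and all regular $t\ge0$,

$$\|\eta(t)-\hat\eta(t)\|\le c\,e^{-\mu t}\sup_{[0,d]}\|\eta\|+c\sup_{0\le s\le t+d}e^{-\mu(t-s)}\|\nu(s)\| . \tag{11}$$

If there are no zeros at all, the observer can be chosen such that, for $t\ge d$, it uses only $y_m|_{[t-d,t+d]}$ and the first term in (11) is absent.

The theorems are proven in the next three subsections.

### 4.1. Proof of Theorems 1 and 2

*Theorem 1.* Let $\tau\in I_k$. Stack the equations (8) with $f=0$ into $\mathcal Bc=b(y)$. Item (i) says that $c_k$ vanishes on $\ker\mathcal B$. Then $c_k$ is a linear function of $\mathcal Bc=b(y)$. Integrating (5) inside $I_k$ and applying (6) gives item (ii), which clearly implies item (iii).

If item (i) fails, apply Lemma 2 to large multiples of an element with $\eta(\tau)\ne0$. This gives trajectories with $\sup\|y\|\le\bar\nu$ and arbitrarily large $x(\tau)$. For $\nu=-y$, they produce the same measurement as the zero trajectory. Hence item (iii) fails. ∎

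*Theorem 2.* For $i<j$, let $\mathcal U_{ij}$ be the space of solutions $(c_i,\dots,c_j)$ of the homogeneous equations (8) with $c_i=0$. There are $N(j-i)$ unknowns and $N(j-i)-(h_j-h_i)$ equations. Therefore

$$\dim\mathcal U_{ij}\ge h_j-h_i . \tag{12}$$

If this exceeds $N$, some nonzero element also has $c_j=0$. Its extension by zero proves item (i).

For item (ii), let $V_k$ be the set of $c_k$ compatible with the homogeneous equations $1,\dots,k$. Let $W_k$ be the set compatible with the equations $k+1,\dots,m$. The dimension sought is that of $V_k\cap W_k$. One has $V_0=W_m=\mathbb R^N$ and

$$V_j=M_j^{-1}\mathcal R_{\varepsilon_j}(V_{j-1}),\qquad W_{j-1}=\mathcal R_{\varepsilon_j}(M_jW_j),$$

where $\mathcal R_{+1}(V)=V+\mathbb Re_N$ and $\mathcal R_{-1}(V)=V\cap e_N^\perp$.

Say that two subspaces are in general position if their intersection has the least possible dimension. If $V$ is in general position with $\mathbb Re_N$ and with $e_N^\perp$, then $\dim\mathcal R_\varepsilon(V)=\operatorname{sat}(\dim V+\varepsilon)$. Given $M_1,\dots,M_{j-1}$, general position of $V_j$ is an open and dense condition on $M_j$. By induction, there is an open dense set of tuples on which every $V_j$ has dimension $d_j^-$ and varies continuously. The same argument, run backwards, applies to $W_j$ and $d_j^+$.

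For $k\ge1$, neither $M_kV_k$ nor $W_k$ depends on $M_k$. General position of $V_k$ and $W_k$ is thus a further open and dense condition. For $k=0$ it is automatic. Lemma 3 completes the proof. ∎

### 4.2. Proof of Theorem 3

Choose $L_j$ and $R_j$ periodically, and collect $c_{km},\dots,c_{km+m-1}$ in a vector $\mathbf c_k$. The equations (8) become

$$P_0\mathbf c_k+P_1\mathbf c_{k+1}=\mathbf b_k(f,y). \tag{13}$$

The pencil $P(z)=P_0+zP_1$ has $mN$ columns and $mN+\varphi$ rows. Its entries are affine in $M_1,\dots,M_m$. A number $s$ is a zero if and only if $P(e^{sT})$ has a nontrivial kernel.

Unimodular polynomial matrices in the shift act bijectively on two-sided sequences. The Smith form [15] of $P$ therefore leaves two possibilities. If $P(z)$ has a nontrivial kernel for all $z$, then $\dim\mathcal Z=\infty$ and every $s$ is a zero. Otherwise, $\dim\mathcal Z$ is the number of nonzero roots of the product of the invariant factors, counted with multiplicity.

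*Item (i).* The kernel of the Rosenbrock operator is isomorphic to $\ker P(1)$. Its range is the preimage of $\operatorname{im}P(1)$ under the bounded map $\mathbf b_0$.

This map is onto. Indeed, on cell $j$ take $\xi=0$ and a smooth $\eta$ with arbitrary samples. By (8), the corresponding $(f,y)$ gives an arbitrary value of $b_j$, and different cells can be treated independently. The index is consequently that of the matrix $P(1)$, namely $-\varphi$.

*Item (ii).* By Theorem 2(i), $\mathcal Z$ contains a nonzero element of compact support. Its translates are linearly independent, so $\dim\mathcal Z=\infty$.

*Item (iii).* Let $\dim\mathcal Z<\infty$. An element of $\mathcal Z$ that vanishes on a half line is zero, since otherwise its translates would be independent. For $i<j$, consider the map

$$\mathcal U_{ij}\oplus\mathcal Z\to\mathbb R^N,\qquad(\zeta,\eta)\mapsto c_j(\zeta)-c_j(\eta).$$

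Let $(\zeta,\eta)$ lie in its kernel. The function that is zero up to $I_i$, follows $\zeta$ up to $I_j$ and follows $\eta$ afterwards belongs to $\mathcal Z$. It vanishes on a half line and is thus zero. Hence $\zeta=0$, and $\eta$ vanishes on a half line, so $\eta=0$. The map is injective, and (12) gives $h_j-h_i+\dim\mathcal Z\le N$. For $i=j$, the same argument applies with $\mathcal U_{ii}=0$.

*Item (iv).* Let $\rho\le N$, so that $\varphi\ge0$. The proof constructs one tuple $(M_j)$ for which the equations decouple.

Assign to step $j$ of the walk the *level* $k_j=\max\{h_{j-1},h_j\}$. Label the $i$-th coordinates of both $c_{j-1}$ and $M_jc_j$ by $k_j+i$ modulo $N$. Let $M_j$ be the cyclic permutation that preserves labels. Since $k_{j+1}-k_j=(\varepsilon_j+\varepsilon_{j+1})/2$, this choice is periodic in $j$.

The homogeneous equations now split into $N$ scalar chains, one for each label. Step $j$ *hits* the chain labelled $k_j$, and all other chains keep their value. At an up step, the chain that is hit is unconstrained. At a down step, it must vanish on both sides.

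Two successive hits $i<j$ of one chain cannot both be up steps. If they were and $k_j\le k_i$, the walk would have to step down at level $k_i$ in between, which is another hit. Hence $k_j\ge k_i+N$. This gives $h_j-h_{i-1}\ge N+1$, contrary to $\rho\le N$. Consequently, **each chain vanishes between any two of its hits.**

Suppose that $\varphi=0$. The walk uses exactly $\rho=\sigma$ consecutive levels, and these are distinct modulo $N$. The corresponding chains are hit in every period and vanish. The other $N-\sigma$ chains are arbitrary constants.

For this tuple, the square pencil $P$ therefore has a nonzero determinant with exactly $N-\sigma$ nonzero roots. The exponents of its highest and lowest nonzero coefficients differ by $N-\sigma$. The product of these two coefficients is a nonzero polynomial in the entries of $(M_j)$. Wherever it does not vanish, $\dim\mathcal Z$ is finite and at least $N-\sigma$. Item (iii) gives equality, and Lemma 3 applies.

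Suppose that $\varphi>0$, so that $h_j\to-\infty$ as $j\to\infty$. Let $i_0$ maximize $h_j$ over $j\ge0$. Let $i_1$ minimize it over $i_0\le j\le j^*$, where $j^*$ is so large that $i_1-i_0\ge m$ and $h_{i_0}-h_{i_1}\ge N$.

Between $i_0$ and $i_1$, every chain is hit. The walk stays between $h_{i_1}$ and $h_{i_0}$, so every up step in this range is preceded and followed, within the range, by a down step of the same level. The first and the last hit of each chain are thus down steps, and all chains vanish on the whole range.

The equations for $c_{i_0},\dots,c_{i_1}$ hence have full column rank for this tuple. A maximal minor is then a nonzero polynomial in $(M_j)$, so the same holds for an open dense set of tuples. For these, every element of $\mathcal Z$ vanishes on the range and on all its translates by multiples of $m$. Thus $\mathcal Z=0$, and Lemma 3 applies again. ∎

### 4.3. Observer design and proof of Theorem 4

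*Item (ii) implies item (iii).* The pencil $P(z)$ has full column rank for $|z|\ge1$. Its Smith form provides a real polynomial matrix $Q$ and a monic polynomial $\psi$ with

$$Q(z)P(z)=\psi(z)I,$$

where $\psi$ is the last invariant factor. All roots of $\psi$ lie in the open unit disk.

Number the samples so that $c_0$ is the first one taken at a nonnegative time, and let $\mathsf S$ be the forward shift in $k$. By (13), every trajectory satisfies $\psi(\mathsf S)\mathbf c=Q(\mathsf S)\mathbf b(0,y)$. The observer runs the recursion

$$\psi(\mathsf S)\hat{\mathbf c}=Q(\mathsf S)\mathbf b(0,y_m),\qquad\hat{\mathbf c}_k=0\quad\text{for }0\le k<\deg\psi . \tag{14}$$

It obtains $\hat\eta$ by inserting $\hat{\mathbf c}$ and $y_m$ into (9). Before the first sample, it sets $\hat\eta=0$. The estimate $\hat\eta(t)$ uses $y_m$ only up to a fixed number of periods beyond $t$.

The error obeys the stable recursion

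$$\psi(\mathsf S)(\hat{\mathbf c}-\mathbf c)=Q(\mathsf S)\mathbf b(0,\nu).$$

For large $d$, its initial values are bounded by a multiple of $\sup_{[0,d]}\|\eta\|$. Together with (9), this proves (11). If there are no zeros, $\psi$ is a power of $z$. Then (14) has finite memory, which proves the last assertion of the theorem.

*Item (iii) implies item (i).* Let $y(t)\to0$ and take $\nu=-y$. Then $\hat\eta=0$, and (11) gives $\eta(t)\to0$ along regular times. Continuity extends this to all times.

*Item (i) implies item (ii).* Given a zero with $\operatorname{Re}s\ge0$, the real or the imaginary part of the corresponding solution does not tend to zero. Apply Lemma 2 with $\alpha_j\to0$. The resulting trajectory has $y\to0$ but $Ex\not\to0$. ∎

The full state is estimated by inserting $\hat\eta$ and $y_m$ into (6). No output derivative is used, and

$$\|x-\hat x\|\le c'\,\frac{\|\eta-\hat\eta\|+\|\nu\|}{|\det\Gamma|}$$

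holds at all regular times with a constant $c'$.

### 4.4. Discussion and Extensions

The role of the direction of the flow is summarized first.

**Corollary 1.** Let the system be periodic.

(a) If $\varphi<0$, there is an interval of times $\tau$ at which every estimator of $x(\tau)$ has unbounded worst case error, at every positive noise level. This holds even if the whole output record is available and the system is known to start from rest.

(b) If $\varphi>0$ and $\varphi[a,b]\ge0$ for every window, then generic nearby periodic systems have no zeros. For them, the noise free state is reconstructed exactly at all regular times after a finite transient, with a fixed delay and without output derivatives.

*Proof.* For (a), apply Lemma 2 to multiples of a compactly supported element of $\mathcal Z$. For (b), equation (10) gives $h_j-h_i\le n_+(b)-n_+(a)\le N$ for $a\in I_i$, $b\in I_j$ and $i<j$. Thus $\rho\le N$ and $\sigma=\infty$, and Theorems 3 and 4 apply. ∎

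For a single input, the flow can be computed without finding any zeros.

**Corollary 2.** For a periodic system with $q=1$, $\varphi$ is twice the winding number of the plane curve $t\mapsto\big(C(AD-\dot D),\,CD\big)$ about the origin.

*Proof.* By (A3), the curve avoids the origin. It meets the horizontal axis exactly at the singular times. By (2), the sign of its angular velocity there is $-\varepsilon_j$. ∎

A delay cannot be dispensed with in general. After a source $t_j$, the zero dynamics contain a solution that vanishes before $t_j$ and is nonzero on $I_j$. By Theorem 1, the state on $I_j$ cannot be estimated from any window that ends in $I_j$. On the other hand, Theorem 2 with $\tau=b$ shows that $N$ consecutive sinks at the end of a window generically determine the current state. This needs no periodicity and no condition on the location of the frozen zeros.

Theorem 2 also applies to the linearized Lorenz'96 model of [2], where $n=18$ and $D=e_5\sin t+e_{12}\cos t$. Keep only the sensor $C=e_5^{\mathsf T}$. The Jacobian has $A_{5,5}=-1$ and $A_{5,12}=0$, so $\Gamma=\sin t$ and $\beta_j=1$ at every multiple of $\pi$. Along every nominal trajectory, each window containing 18 multiples of $\pi$ therefore carries a nonzero, compactly supported element of the zero dynamics.

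## 5. Example

Consider a triple integrator with one rotating sensor,

$$\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=w,$$

$$y=\sin(\Omega t)\,(x_3-x_2-x_1)+\cos(\Omega t)\,(2x_2-x_1),\qquad\Omega=\pm1 .$$

Here $N=2$, $\Gamma=\sin\Omega t$ and $\beta_j=-2/\Omega$. At regular times, the frozen zeros are

$$s=\tfrac12-\cot\Omega t\pm\sqrt{\cot^2\Omega t+\tfrac54},$$

and at singular times the only one is $s=1/2$. Every frozen system thus has a real zero $s\ge1/2$. Both directions of rotation run through the same frozen systems.

For $\Omega=1$, all singular times are sinks and $\varphi=2$. The function $g=x_1\sin t$ satisfies

$$\ddot g-\dot g=y,\qquad g(k\pi)=0\quad(k\in\mathbb Z).$$

This boundary value problem has a unique solution on every interval $[k\pi,(k+1)\pi]$. Hence the system has no zeros, and Theorem 4 gives an exact observer with finite memory. For instance, integration by parts yields, for every input,

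$$x_1(k\pi)=\frac{(-1)^k}{1-e^{-\pi}}\int_0^\pi(1-e^{-s})\,y\big((k-1)\pi+s\big)\,ds .$$

For $\Omega=-1$, all singular times are sources and $\varphi=-2$. Direct substitution shows that $y=0$ whenever $x_1$ equals one of the functions

$$g_k(t)=e^{t-k\pi}(2\cos t-\sin t)-(2\cos t+\sin t).$$

Each $g_k$ vanishes at $k\pi$ together with its first two derivatives. Therefore

$$x_1=g_0\mathbf 1_{t\ge0}-(1+e^\pi)\,g_1\mathbf 1_{t\ge\pi}+e^\pi g_2\mathbf 1_{t\ge2\pi}$$

defines a trajectory with bounded input and identically zero output. The three terms cancel for $t\ge2\pi$. The plant thus leaves rest and returns to rest without any trace in the output, using $N+1=3$ sources, as in Theorem 2(i).

## 6. Discussion and Outlook

For smooth square systems with nondegenerate singular times, the location of the frozen zeros does not decide whether the state can be estimated. In the periodic case, their flow through the imaginary axis fixes the index of the system, and their passages through infinity fix the generic number of zeros. The zeros that remain satisfy Hautus' criterion for observers with delay.

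The results leave three questions open. The noise gain in (11) is finite, but its size is not quantified, and it may be large for slow variation or near nongeneric systems. Singular times that violate (A2) or (A3) are not covered. For nonperiodic coefficients only finite windows are treated, so conditions for bounds that are uniform in time remain to be found.

## References

[1] M. L. J. Hautus, Strong detectability and observers, Linear Algebra Appl. 50 (1983) 353–368.

[2] M. Tranninger, R. Seeber, J. G. Rueda-Escobedo, M. Horn, Strong detectability and observers for linear time varying systems, arXiv:2103.12432 (2021).

[3] A. Ilchmann, M. Mueller, Time-varying linear systems: relative degree and normal form, IEEE Trans. Automat. Control 52 (2007) 840–851.

[4] G. De Nicolao, G. Ferrari-Trecate, S. Pinzoni, Zeros of continuous-time linear periodic systems, Automatica 34 (1998) 1651–1655.

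[5] H. Okajima, Stable inversion of discrete-time linear periodically time-varying systems via cyclic reformulation, arXiv:2603.23147 (2026).

[6] A. Ilchmann, V. Mehrmann, A behavioral approach to time-varying linear systems. Part 1: General theory, SIAM J. Control Optim. 44 (2005) 1725–1747.

[7] T. Berger, A. Ilchmann, F. Wirth, Zero dynamics and stabilization for analytic linear systems, Acta Appl. Math. 138 (2015) 17–57.

[8] A. S. Bock, On local solutions to time-varying linear systems, arXiv:2604.07043 (2026).

[9] R. Hirschorn, J. Davis, Output tracking for nonlinear systems with singular points, SIAM J. Control Optim. 25 (1987) 547–557.

[10] C. J. Tomlin, S. S. Sastry, Switching through singularities, Systems Control Lett. 35 (1998) 145–154.

[11] E. A. Coddington, N. Levinson, Theory of Ordinary Differential Equations, McGraw-Hill, 1955.

[12] J. Robbin, D. Salamon, The spectral flow and the Maslov index, Bull. London Math. Soc. 27 (1995) 1–33.

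[13] I. J. Schoenberg, A. Whitney, On Pólya frequency functions III, Trans. Amer. Math. Soc. 74 (1953) 246–259.

[14] V. G. Kac, Infinite root systems, representations of graphs and invariant theory, Invent. Math. 56 (1980) 57–92.

[15] F. R. Gantmacher, The Theory of Matrices, Vol. 1, Chelsea, 1959.
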